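\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ra}{\rangle}
\newcommand{\Pol}{{\cal P}}
\newcommand{\Fou}{{\cal F}}
\newcommand{\tg}{{\rm tag}}
\newcommand{\lin}{{\rm line}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\poly}{{\rm poly}}

\title{Quantum versus Classical Learnability\\ with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Servedio and Gortler proved that a concept class which can be exactly learned
from polynomially many quantum membership queries can also be exactly learned
from polynomially many classical ones. The known superpolynomial separations in
this model concern running time and rest on cryptographic assumptions. We obtain
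a separation which needs no assumption, by bounding the learner's memory.

For every constant $a$ we construct an explicit class of polynomial-size circuits
over $\{0,1\}^n$ which a quantum algorithm learns with certainty, in polynomial
time and with $O(n)$ qubits, writing its hypothesis on a write-only tape. Any
learner which asks classical queries and keeps $n^a$ bits or qubits between them
needs $2^{\Omega(n/\log n)}$ queries. This holds whatever its computing power
and however it represents its hypothesis. We also determine how much memory the
equivalence of Servedio and Gortler requires for a class $C$: $\log|C|+2$ bits
always suffice, and $\log|C|-n$ bits do not.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In Angluin's model of exact learning \cite{Angluin88}, a learner must identify an
unknown Boolean function from a known class by asking for its values at points of
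the learner's choice. Servedio and Gortler \cite{SG00,SG04} showed that asking in
superposition saves at most a polynomial factor: $Q$ quantum queries can always
be replaced by $O(nQ^3)$ classical ones. This relation is now known to be optimal
for deterministic learners, and the optimal relation for randomized learners is
known as well \cite{ACL+21,AGM26}.

Any superpolynomial advantage must therefore involve a second resource. For
running time, Servedio and Gortler gave a separation based on the hardness of
factoring and asked how far the assumption could be weakened. One-way functions
turn out to suffice \cite{Servedio01,SG04}. Some assumption seems unavoidable,
since Aaronson and Chen \cite{AC17} have shown that if ${\sf NP}\subseteq{\sf
BPP}$ and ${\sf SampBPP}={\sf SampBQP}$, then oracles with small circuits give no
superpolynomial quantum speedup.

Memory is a more promising resource for an unconditional result. Raz
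\cite{Raz16} proved that learning a parity function from random examples requires
either quadratic memory or exponentially many examples, while a few uniform
quantum examples and $O(n)$ qubits suffice \cite{BV97}. His bound depends on the
learner being unable to choose or revisit its examples. With membership queries
one can read off a parity function bit by bit, and one can ask again for anything
that has been forgotten. We are thus led to the following question: for concepts
with small circuits, do quantum and classical membership queries remain
polynomially equivalent when memory is limited? We show that they do not.

\subsection{The results}

As is usual for time-space tradeoffs \cite{BC82,KSW07}, our learners place their
output on a write-only tape which does not count as memory. Our main theorem is
the following.

\begin{theorem}\label{thm:main}
Let $b\ge10$ and $b\le S\le2^b$ be integers. There is an explicit class $C$ of
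concepts over $\{0,1\}^n$, where $n=\Theta(b\log S)$ and each concept has a
circuit of size $\poly(S)$, with the following properties.
\begin{enumerate}
\item[(a)] A quantum network of size $\poly(S)$ with memory $O(n)$ exactly learns
$C$ with probability $1$. All but $O(b)$ of its queries are classical.
\item[(b)] A learner with memory $S$ which makes fewer than $2^b$ classical
queries identifies a uniformly random concept of $C$ with probability at most
$2^{1-b}$. This holds even if its memory is quantum, and for every way of
representing hypotheses.
\item[(c)] A classical algorithm exactly learns $C$ in time $\poly(S)$.
\end{enumerate}
\end{theorem}

Two choices of parameters are of particular interest. With $S=n^a$ and
$b=\Theta(n/\log n)$ we get the separation stated in the abstract. With
$b=\lceil\log^2S\rceil$ we get concepts of size $\poly(S)$ which are quantum
learnable in polynomial time with $O(\log^3S)$ qubits, while a classical learner
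with $S$ bits needs $S^{\log S}$ queries. So among learners whose running time is
polynomial in the size of the target, quantum queries reduce the memory from
polynomial to polylogarithmic. To our knowledge Theorem~\ref{thm:main} is the
first unconditional superpolynomial separation between quantum and classical
exact learning of concepts with small circuits. Part (c) shows that lack of memory
is the only obstacle for the classical learner.

The idea is as follows. Each vertex of a layered graph holds a secret line, and
each end of each edge carries a tag computed from the line at that end. Shown the
tag at one end of an edge, the oracle reveals the tag at the other end. A
classical learner needs two incoming tags to compute an outgoing one. It must
therefore either remember a great deal about each layer or repeat its work, and
the repetitions multiply from layer to layer. A quantum learner holds all the
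incoming tags in superposition, and one fixed unitary turns them into the
outgoing tags.

The main difficulty is that the secrets of exponentially many vertices must have
a short description. A single vertex exposes far more tags than that description
has bits, so limited independence alone does not protect the secrets. We arrange
for the exposed tags to lie along a line in an affine space, where they reveal
little about a low-degree polynomial.

In Theorem~\ref{thm:main} the hypothesis is longer than the learner's memory. Our
second theorem shows that this is necessary, and locates the point at which the
equivalence of \cite{SG00} breaks down. Its lower bound is proved by counting,
and is not claimed for concepts with small circuits.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[(a)] If a class $C$ over $\{0,1\}^n$ is exactly learnable from $Q$ quantum
queries, then it is exactly learnable from $O(nQ^3)$ classical queries with
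$\lceil\log|C|\rceil+1$ bits of memory.
\item[(b)] Let $b\ge10$, $n=4b+10$ and $5b\le k\le2^b$. There is a class $C$ over
$\{0,1\}^n$ with $\log|C|=k+2$ which is exactly learnable from $k+3$ quantum
queries with memory $O(n)$, but not from $2^b$ classical queries with
$\log|C|-n$ bits of memory.
\end{enumerate}
\end{theorem}

\subsection{Organization}

Section~\ref{sec:prelim} defines the models and Section~\ref{sec:class}
constructs the concept class. Section~\ref{sec:quantum} gives the quantum
algorithm. Section~\ref{sec:lower} proves the classical lower bound and compares
it with earlier work. Theorem~\ref{thm:threshold} is proved in
Section~\ref{sec:threshold}. The appendices contain the analysis of our graph and
the proof of Theorem~\ref{thm:main}(c).

\section{Preliminaries}\label{sec:prelim}

A {\em concept} is a function $c:\{0,1\}^n\to\{0,1\}$, and a {\em concept class}
is a set of concepts. Logarithms are to base 2. We fix a {\em representation},
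that is, a rule which interprets strings as Boolean functions. A learner {\em
identifies} $c$ if its output represents $c$. It {\em exactly learns} $C$ if it
identifies every $c\in C$ with probability at least $2/3$. The algorithms of
Theorem~\ref{thm:main} output Boolean circuits, and our lower bounds hold for all
representations.

\subsection{Classical Queries and Bounded Memory}

A {\em learner with memory $S$ which makes $T$ classical queries} has a register
of $S$ qubits in a fixed initial state. In step $i=1,\dots,T$ it does the
following.
\begin{enumerate}
\item It performs an arbitrary generalized measurement on the register. The
outcome specifies a query $x\in\{0,1\}^n$ and a string, possibly empty, which is
appended to the output.
\item It receives $c(x)$, and applies to the register an arbitrary quantum
operation which may depend on the outcome and on $c(x)$.
\end{enumerate}
A final measurement supplies the last piece of the output. All operations may
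depend on $i$, and their computational cost is ignored. Only the register is
carried from one step to the next.

If the register always holds a classical string, we say that the learner has {\em
$S$ bits} of memory. Such a learner is a randomized branching program of width
$2^S$.

\subsection{Quantum Queries and Bounded Memory}

A quantum membership query is the gate $|x,j\ra\mapsto|x,j\oplus c(x)\ra$. Our
networks consist of these gates together with Hadamard, NOT, CNOT and Toffoli
gates. They may measure a qubit, append the result to the output, and reset the
qubit. The {\em memory} of a network is its total number of qubits, including
those on which queries are made.

\subsection{Two Known Results}

\begin{fact}[\cite{SG00,SG04}]\label{fact:sg}
If a class over $\{0,1\}^n$ is exactly learnable from $Q$ quantum queries, then a
deterministic algorithm exactly learns it from $O(nQ^3)$ classical queries.
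\end{fact}

The {\em girth} of a graph is the length of its shortest cycle.

\begin{fact}[\cite{AHL02}]\label{fact:moore}
A graph with average degree $\delta\ge2$ and girth at least $2\rho$ has at least
$2\sum_{i=0}^{\rho-1}(\delta-1)^i$ vertices.
\end{fact}

\section{The Concept Class}\label{sec:class}

Given $b$ and $S$ as in Theorem~\ref{thm:main}, we set
\[
r=3b+1,\qquad q=2^r,\qquad K=48S,\qquad D=8K,
\]
\[
\ell=\lceil\log(6K)\rceil,\qquad g=16\ell,\qquad d=18b+6\ell+1.
\]
Since $\ell\le b+10$, we have $d\le24b+61\le2^b$. Let $F$ be the field with $q$
elements. All of our algebra takes place in characteristic 2.

\subsection{A Graph Whose Neighborhoods are Lines}

Let $\Gamma$ be the group of $2\times2$ matrices over the ring $F[X]/(X^g)$ which
are congruent to the identity modulo $X$. Let $V=F\times\Gamma$. This is an affine
space of dimension $4g-3$ over $F$. We call $x$ the {\em label} of $(x,p)\in V$.
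For a polynomial $f$ and an element $x\in F$ write
\[
A(f)=\begin{pmatrix}1&f\\0&1\end{pmatrix},\qquad
B(f)=\begin{pmatrix}1&0\\f&1\end{pmatrix},\qquad a_x=X^2+xX.
\]

The graph $G$ has {\em layers} $0,1,\dots,d$, each of which is a copy of $V$. For
$1\le t\le d$, $(x,p)\in V$ and $y\in F$, an edge of {\em stage} $t$ joins
\begin{equation}\label{eq:edge}
(x,p)\ \mbox{ in layer }t-1\qquad\mbox{to}\qquad
\bigl(y,\;p\,A(a_y)B(a_x)\bigr)\ \mbox{ in layer }t.
\end{equation}
This is a variant of the high-girth constructions of Margulis \cite{Margulis82}
and of Lazebnik and Ustimenko \cite{LU95}. We need two of its properties, which
are proved in Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(a)] In each adjacent layer, a vertex of $G$ has exactly one neighbor with
each label, and these $q$ neighbors form an affine line in $V$.
\item[(b)] A subgraph of $G$ with $N\le6K$ vertices has at most $5N/4$ edges.
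\end{enumerate}
\end{lemma}

\subsection{Polynomials Which Vanish on Lines}

Let $E$ be the extension of $F$ of degree $4g-3$, and let $\Tr:E\to F$ be the
trace. We identify $V$ with $E$ by a fixed $F$-affine bijection. Let $\Pol_j$ be
the set of functions from $V$ to $F$ of the form
\[
v\mapsto\Tr\bigl(P(v,v^q)\bigr),\qquad
P\in E[Y,Z]\mbox{ of total degree at most }j.
\]
This is a vector space over $F$, and each member is specified by $O(j^2)$
elements of $E$. Squaring commutes with the trace, so the square of a member of
$\Pol_j$ lies in $\Pol_{2j}$.

\begin{lemma}\label{lem:vanish}
Consider at most $D$ subsets of $V$, each a point or an affine line over $F$, and
let $v$ belong to none of them. Then some $\gamma\in\Pol_D$ vanishes on all of
these sets and has $\gamma(v)=1$.
\end{lemma}
\begin{proof}
To a point $u_0$ associate the polynomial $Y+u_0$. To a line $u_0+Fu_1$ associate
\[
\frac{Y+u_0}{u_1}+\frac{Z+u_0^q}{u_1^q}.
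\]
An element of $E$ lies in $F$ exactly when it equals its $q$-th power. So in both
cases the polynomial vanishes at $(u,u^q)$ exactly when $u$ belongs to the set.
Let $P$ be the product of these polynomials. Since $P(v,v^q)\ne0$ and the trace is
onto, there is a $\mu\in E$ with $\Tr(\mu P(v,v^q))=1$. Take
$\gamma(u)=\Tr(\mu P(u,u^q))$.
\end{proof}

\subsection{The Concepts}

A {\em description} lists the coefficients of functions $\alpha_t\in\Pol_{2D}$
and $\beta_t\in\Pol_D$ for $t=1,\dots,d$, followed by a string
$\sigma\in\{0,1\}^b$. Its length is $L=O(dD^2rg)=O(b^2S^2\log S)$. We call the
functions $\alpha_t,\beta_t$ the {\em secrets}, and we put $\alpha_0=\beta_0=0$.
If $w$ is the copy of $v$ in layer $t$, we write $\alpha(w)=\alpha_t(v)$ and
$\beta(w)=\beta_t(v)$.

Let $w$ and $w'$ be adjacent, and let $x$ be the label of $w'$. Define
\[
\phi_{w,w'}(\xi)=\begin{cases}
x\xi&\mbox{if $w'$ is in the layer before $w$,}\\
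\xi^2+x\xi&\mbox{if $w'$ is in the layer after $w$,}
\end{cases}
\]
and
\[
\tg(w,w')=\alpha(w)+\phi_{w,w'}(\beta(w)).
\]
This is the tag which the edge $\{w,w'\}$ carries at its end $w$. The map
$\phi_{w,w'}$ is additive, and it depends on $w$ only through the layer of $w$. By
Lemma~\ref{lem:graph}(a), different neighbors of $w$ give different polynomials
$\phi_{w,w'}$.

Let $m=\max\{r,\lceil\log L\rceil\}$. An input to a concept is a tuple
$(w,w',\theta,z)$, where $w,w'$ are adjacent vertices, $\theta\in F$ and
$z\in\{0,1\}^m$. The pair $(w,w')$ is encoded by the values $t,x,p,y$ in
(\ref{eq:edge}) and a bit which says which end is $w$. Thus $n=\Theta(b\log S)$.
The concept with a given description is
\[
c(w,w',\theta,z)=\begin{cases}
z\cdot\tg(w',w)&\mbox{if $\theta=\tg(w,w')$ and $t<d$,}\\
\mbox{bit number $z$ of the description}&\mbox{if $\theta=\tg(w,w')$ and $t=d$,}\\
0&\mbox{otherwise.}
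\end{cases}
\]
Here the dot is the inner product modulo 2. Tags and descriptions are padded with
zeros, and strings which encode no tuple receive the value 0. A query with
$\theta=\tg(w,w')$ is said to {\em open} the edge $\{w,w'\}$.

The class $C$ consists of these concepts. Each concept displays its own
description at stage $d$, so distinct descriptions give distinct concepts. One
circuit of size $\poly(S)$ computes the value of $c$ from the description and the
input. Irreducible polynomials in characteristic 2 can be found in deterministic
polynomial time \cite{Shoup90}, so this circuit can be constructed in time
$\poly(S)$. This is the sense in which $C$ is explicit.

\section{Exact Learning with Few Qubits}\label{sec:quantum}

\subsection{Moving an Unknown Line}

For $\alpha,\beta\in F$ let
\[
|\lin(\alpha,\beta)\ra=q^{-1/2}\sum_{x\in F}|x,\ \alpha+x\beta\ra.
\]

\begin{lemma}\label{lem:W}
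There is a unitary $W$ such that
$W|\lin(\alpha,\beta)\ra=|\lin(\alpha+\beta^2,\beta)\ra$ for all
$\alpha,\beta\in F$. It can be implemented exactly with $\poly(r)$ gates on
$O(r\log r)$ qubits.
\end{lemma}
\begin{proof}
Let $\tr$ be the trace from $F$ to $GF(2)$, and let
$\Fou|x\ra=q^{-1/2}\sum_\eta(-1)^{\tr(\eta x)}|\eta\ra$. Summing over $x$ gives
\begin{equation}\label{eq:fourier}
(\Fou\otimes\Fou)|\lin(\alpha,\beta)\ra
=q^{-1/2}\sum_{\eta\in F}(-1)^{\tr(\eta\alpha)}|\eta\beta,\ \eta\ra.
\end{equation}
Let $\Delta$ multiply $|\xi,\eta\ra$ by $(-1)^{\tr(\xi^2\eta^{q-2})}$. When
$\xi=\eta\beta$ we have $\xi^2\eta^{q-2}=\eta^q\beta^2=\eta\beta^2$. So $\Delta$
replaces $\alpha$ by $\alpha+\beta^2$ on the right side of (\ref{eq:fourier}), and
we may take $W=(\Fou\otimes\Fou)^{-1}\Delta(\Fou\otimes\Fou)$.

The transform $\Fou$ consists of Hadamard gates and an invertible linear map over
$GF(2)$. For $\Delta$ we compute $\eta^{q-2}=(\eta^{2^{r-1}-1})^2$ as in
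\cite{IT88}, using the identity
\[
\eta^{2^{i+j}-1}=(\eta^{2^i-1})^{2^j}\,\eta^{2^j-1}.
\]
This requires $O(\log r)$ intermediate field elements. Each is a quadratic
function over $GF(2)$ of earlier ones, so Toffoli and CNOT gates can write it into
a fresh register. We then apply the sign and uncompute.
\end{proof}

\subsection{The Learning Algorithm}

\noindent{\bf Proof of Theorem~\ref{thm:main}(a):}
We first note that one query can add a whole tag to a register. Suppose that
$t<d$ and $\theta=\tg(w,w')$. With the answer qubit in the state
$(|0\ra-|1\ra)/\sqrt2$, a query multiplies $|z\ra$ by $(-1)^{z\cdot\tg(w',w)}$.
Placing Hadamard gates on the first $r$ bits of $z$ before and after the query
turns this into addition of $\tg(w',w)$ to those bits.

We omit normalizing factors. For $1\le t\le d$ let
\[
|\Psi_t\ra=\sum_{u\in V}\sum_{y\in F}|u,y\ra\,
|\alpha_{t-1}(u)+\beta_{t-1}(u)^2+y\beta_{t-1}(u)\ra.
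\]
This is the uniform superposition of all edges of stage $t$, each accompanied by
its tag in layer $t-1$. Since $\alpha_0=\beta_0=0$, the state $|\Psi_1\ra$ can be
prepared without queries.

Suppose that we hold $|\Psi_t\ra$ with $t<d$. With one query we present the tag in
layer $t-1$ and add the tag in layer $t$ to an empty register. With a second query
we present the new tag and add the old one to its own register, which erases it.

Next we rewrite each edge $(u,y)$, where $u=(x,p)$, as $(v,x)$, where
$v=(y,pA(a_y)B(a_x))$. Each of the two matrix multiplications adds a multiple of
one column to the other, and so can be done in place. By
Lemma~\ref{lem:graph}(a) the rewriting is a bijection of $V\times F$, so the state
is now
\[
\sum_{v\in V}\sum_{x\in F}|v,x\ra|\alpha_t(v)+x\beta_t(v)\ra
\ =\ \sum_{v\in V}|v\ra\,|\lin(\alpha_t(v),\beta_t(v))\ra.
\]
Applying $W$ gives exactly $|\Psi_{t+1}\ra$, with all work qubits back at zero.

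After $2(d-1)=O(b)$ queries we hold $|\Psi_d\ra$. Measuring it yields an edge of
stage $d$ and a correct tag. We now output the evaluation circuit of
Section~\ref{sec:class} with the description wired in, obtaining each bit of the
description by a classical query when it is needed. The network has size
$\poly(S)$. It uses $O(n+r\log r)$ qubits, and this is $O(n)$ since $b\le S$.
\qed

\section{A Lower Bound for Classical Queries}\label{sec:lower}

Fix a learner with memory $S$ which makes $T<2^b$ classical queries, and choose
the description uniformly at random. The secrets are then independent and uniform
in their spaces. Let $c^\circ$ be the function which agrees with $c$ except that
it is 0 on all inputs of stage $d$. It depends only on the secrets. Until the last
step of the proof we run the learner on $c^\circ$, and our aim is to show that it
is unlikely to open an edge of stage $d$.

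For $0\le t<d$ and $1\le i\le T$, the {\em $t$-block starting at step $i$} is
defined as follows. Begin with no vertices marked, and go through the queries from
step $i$ onward. Whenever a query opens an edge of stage greater than $t$ with
neither end marked, {\em record} that edge and {\em mark} both its ends. The block
ends with the step in which the $K$-th edge is recorded, and it is then {\em
complete}. If there is no such step, it ends when the run does. The recorded edges
are pairwise disjoint, and there are never more than $2K$ marked vertices.

A query $(w,w',\theta,z)$ in a $t$-block is {\em blind} if, just before it is
made,
\begin{itemize}
\item $w$ lies in a layer greater than $t$,
\item neither $w$ nor $w'$ is marked, and
\item $w$ has at most one marked neighbor.
\end{itemize}
An edge which is opened by a blind query is necessarily recorded, and we call it
{\em lucky}. We show first that a block has few lucky edges, and then that such a
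block makes little progress.

\subsection{A Bound Based on Memory}

Fix $t$. The {\em data} of a set $M$ of vertices consist of
\begin{enumerate}
\item[(i)] the secrets of layers $0,\dots,t$;
\item[(ii)] $\alpha(u)$ and $\beta(u)$ for every vertex $u$ which is in $M$ or has
at least two neighbors in $M$;
\item[(iii)] $\tg(u,u')$ for every $u'\in M$ and every neighbor $u$ of $u'$.
\end{enumerate}
The data of $M$ include the data of every subset of $M$. They determine both tags
of every edge which meets $M$.

\begin{lemma}\label{lem:blind}
Let $|M|\le2K$, and let $w,w'\notin M$ be adjacent. Suppose that $w$ lies in a
layer $s>t$ and has at most one neighbor in $M$. Conditioned on any value of the
data of $M$, the probability that $\tg(w,w')$ takes any given value is at most
$2/q$.
\end{lemma}
\begin{proof}
Fewer than $4K$ vertices outside $M$ have two or more neighbors in $M$. Otherwise
$4K$ of them together with $M$ would span at least $8K$ edges on at most $6K$
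vertices, contrary to Lemma~\ref{lem:graph}(b). So (ii) involves at most $6K$
vertices, and $w$ is not one of them.

Let $w_1$ be the neighbor of $w$ in $M$ if there is one, and otherwise any
neighbor of $w$ other than $w'$. In both cases $w_1\ne w'$. Consider the
following subsets of layer $s$: each vertex of that layer which occurs in (ii),
and, for each $u'\in M\setminus\{w_1\}$ in an adjacent layer, the line formed by
the neighbors of $u'$. There are at most $8K=D$ such sets and none contains $w$.
By Lemma~\ref{lem:vanish}, some $\gamma\in\Pol_D$ vanishes on all of them and is 1
at $w$.

Write $\phi=\phi_{w,w_1}$. For $\xi\in F$ consider the substitution
\[
\beta_s\mapsto\beta_s+\xi\gamma,\qquad\alpha_s\mapsto\alpha_s+\phi(\xi\gamma).
\]
Since $\phi(\xi\gamma)\in\Pol_{2D}$, this is a translation of the space of
secrets. It changes nothing at vertices where $\gamma$ vanishes. It also leaves
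the function $\alpha_s+\phi(\beta_s)$ unchanged, because $\phi$ is additive and
the characteristic is 2. Hence it preserves $\tg(u,w_1)$ for every neighbor $u$ of
$w_1$. It therefore preserves the data of $M$, and so it preserves the conditional
distribution of the secrets.

The substitution adds $\phi_{w,w_1}(\xi)+\phi_{w,w'}(\xi)$ to $\tg(w,w')$. Since
$w_1\ne w'$, this is a nonconstant polynomial in $\xi$ of degree at most 2, and it
takes each value at most twice. Averaging over $\xi$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lucky}
For every $h\ge1$, the $t$-block starting at step $i$ has at least $h$ lucky edges
with probability at most $2^S(2T/q)^h$. If $i=1$, the probability is at most
$(2T/q)^h$.
\end{lemma}
\begin{proof}
For fixed secrets, the event depends only on the queries made from step $i$
onward. Its probability is a positive linear function of the density matrix of the
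register before step $i$. Every such matrix is at most $2^S$ times the maximally
mixed state in the semidefinite order. So at the cost of a factor $2^S$ we may
start the learner at step $i$ in the maximally mixed state. If $i=1$ we keep its
initial state, at no cost. In either case the starting state is now independent of
the secrets.

Fix a set $J$ of $h$ steps. We will show that the first $h$ lucky edges occur at
these steps with probability at most $(2/q)^h$. Since there are at most $T^h$
choices of $J$, this proves the lemma.

We run the learner against a simulator. The simulator keeps a set $M$ of marked
vertices, initially empty, and at all times it knows exactly the data of $M$. It
treats a query $(w,w',\theta,z)$ as follows, and answers malformed queries with 0.
\begin{enumerate}
\item {\em The step is not in $J$ and the query is not blind.} If the stage is at
most $t$ or an end of the edge is marked, the simulator knows both tags and
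answers as $c^\circ$ does. Otherwise $w$ lies in layer $t$ or has two marked
neighbors, so the simulator knows $\tg(w,w')$. If $\theta$ is wrong it answers 0.
If $\theta$ is right it marks both ends, and can then answer as $c^\circ$ does.
\item {\em The step is not in $J$ and the query is blind.} The simulator answers 0
without checking $\theta$, and marks nothing.
\item {\em The step is in $J$.} If the query is not blind, the simulator fails.
Otherwise it marks both ends. It fails if $\theta$ is wrong, and answers as
$c^\circ$ does if $\theta$ is right.
\end{enumerate}
The simulator succeeds if it passes the last step of $J$. It fails if it has
marked $2K$ vertices before that step.

Fix the secrets, and consider a true run in which the first $h$ lucky edges occur
at the steps of $J$. Every other blind query up to the end of $J$ has a wrong tag,
and so has the answer 0. The simulator therefore gives the same answers and
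produces this part of the run with the same probability. It remains to bound the
probability that the simulator succeeds.

Consider a blind query at a step of $J$, and condition on the whole history of the
simulation, including this query. The history consists of the learner's
measurement outcomes, the answers, and the data of the current set $M$. The
answers and the marks are determined by the outcomes and the data. So the history
has the same probability under all secrets which agree with these data, and
probability zero under all others. Thus Lemma~\ref{lem:blind} applies, and
$\theta$ is right with conditional probability at most $2/q$. Success requires
this to happen $h$ times.
\end{proof}

\subsection{A Bound Based on Girth}

\begin{lemma}\label{lem:decay}
Suppose that a $t$-block has at most $\lambda$ lucky edges, and let $j\ge0$. Any
set of pairwise disjoint edges of stage greater than $t+2j$ which are opened
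during the block has size at most $2\bigl((3/4)^jK+4\lambda\bigr)$.
\end{lemma}
\begin{proof}
Let $m_s$ be the number of recorded edges of stage at least $s$. We will twice use
the observation that a marked vertex in layer $s$ or later is an end of one of
these edges.

Let $s\ge t+2$, and let $H$ be the subgraph induced by the ends of the recorded
edges of stage at least $s-2$. It has $2m_{s-2}\le2K$ vertices and contains
$m_{s-2}$ recorded edges. Consider a recorded edge of stage at least $s$ which is
not lucky, and let $(w,w',\theta,z)$ be the query which caused it to be recorded.
The layer of $w$ is at least $s-1>t$, and the query was not blind. So $w$ had two
neighbors which were already marked. They lie in layer $s-2$ or later, and hence
in $H$.

This gives two edges of $H$ which join $w$ to vertices marked strictly earlier.
They are not recorded edges, since the ends of a recorded edge are marked at the
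same time. They are different for different $w$, since $w$ is the end which was
marked last. By Lemma~\ref{lem:graph}(b),
\[
m_{s-2}+2(m_s-\lambda)\le\frac54\cdot2m_{s-2},
\qquad\mbox{so}\qquad m_s\le\frac34m_{s-2}+\lambda.
\]
Since $m_t\le K$, induction gives $m_{t+2j}\le(3/4)^jK+4\lambda$.

Finally, an edge of stage greater than $t+2j$ which is opened during the block has
a marked end by the time the block is over. That end lies in layer $t+2j$ or
later, and there are at most $2m_{t+2j}$ such marked vertices.
\end{proof}

\subsection{Quantum and Classical Queries are Not Equivalent}

\noindent{\bf Proof of Theorem~\ref{thm:main}(b):}
Call a run on $c^\circ$ {\em typical} if every block, for every $t$ and every
starting step, has fewer than $S$ lucky edges, and the $18b$-block starting at
step 1 has none. We have $2T/q\le2^{-2b}$. By Lemma~\ref{lem:lucky}, a run fails
to be typical with probability at most
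\[
dT\cdot2^S\cdot2^{-2bS}+2^{-2b}\le2^{1-2b}.
\]

We claim that a typical run opens no edge of stage $d$. For each $t$, cut the run
into consecutive $t$-blocks, the first of which starts at step 1. All of them
except perhaps the last are complete. Let $N_t$ be the number of complete ones.

A complete $(t+18)$-block opens $K$ disjoint edges of stage greater than $t+18$.
Apply Lemma~\ref{lem:decay} with $j=9$ and $\lambda=S=K/48$. The number of these
edges which are opened during any one $t$-block is at most
\[
2\left(\left(\frac34\right)^9+\frac1{12}\right)K<\frac K3.
\]
So a complete $(t+18)$-block meets at least four $t$-blocks, and therefore
contains at least two complete ones. It follows that $N_{t+18}\le N_t/2$. Since
$N_0\le T<2^b$, we get $N_{18b}=0$.

Thus the $18b$-block starting at step 1 is the entire run. It has no lucky edges,
so we may apply Lemma~\ref{lem:decay} with $\lambda=0$ and $j=3\ell$. Since
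$2(3/4)^{3\ell}K<2^{1-\ell}K<1$, the run opens no edge of stage greater than
$18b+6\ell=d-1$. This proves the claim.

We now return to the true target $c$. A run which opens no edge of stage $d$ has
the same probability under $c$ as under $c^\circ$. The output of a run on
$c^\circ$ is independent of $\sigma$, even given the rest of the description, and
different values of $\sigma$ give different concepts. So that output represents
$c$ with probability at most $2^{-b}$. Hence the learner identifies $c$ with
probability at most $2^{-b}+2^{1-2b}\le2^{1-b}$.
\qed

\subsection{Discussion}

The proof does not depend on the length of the output. It shows that the learner
cannot guess even the first bit of $\sigma$ with probability greater than
$1/2+2^{1-2b}$. The quantum algorithm finds this bit with certainty, using $O(b)$
queries and $\poly(n)$ gates. So against classical algorithms with bounded memory,
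oracles with small circuits give a superpolynomial speedup without any assumption
of the kind that \cite{AC17} shows to be needed in general. We do not prove a lower
bound for branching programs which can read the description, since our learner
never gains access to it.

Unconditional quantum advantages in memory are known for data streams
\cite{LeGall06,GKK+07} and, more recently, for learning tasks on streams of
classical samples \cite{ZZN+26}. Raz's lower bound has been extended to learners
with some quantum memory \cite{LRZ23}. In all of these settings the algorithm does
not choose what it sees next. Our learner does, and it may ask for a number of
bits which is superpolynomially larger than the description of the target. The
closest separation with chosen queries is the traversal of glued trees
\cite{CCD+03}, where a quantum algorithm also crosses a graph which classical
algorithms cannot. That oracle, however, contains an exponential amount of
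randomness.

Several of our ingredients come from earlier work. The slope of a line can be
found by a Fourier transform as in (\ref{eq:fourier}); this idea appears in
\cite{BCW02}, and underlies superposition attacks on pairwise independent
authentication tags \cite{BZ13}. Placing information behind a secret address is
the cheat sheet technique of \cite{ABK16}, which \cite{AGM26} applies to exact
learning. Repeated work which multiplies across layers is familiar from pebble
games \cite{LT82}, and also occurs in memory lower bounds for convex feasibility
\cite{Blanchard24}. Charging unexplained queries to the memory at the start of an
interval follows \cite{BC82} and the pebbling arguments for random oracles in
\cite{DNW05,DKW11}. What we add is a way for a quantum algorithm to cross a whole
layer at once without leaving anything behind (Lemma~\ref{lem:W}), together with a
family of secrets which has short descriptions and still supports the interval
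argument (Lemma~\ref{lem:blind}).

\section{How Much Memory Restores the Equivalence}\label{sec:threshold}

\noindent{\bf Proof of Theorem~\ref{thm:threshold}(a):}
Fact~\ref{fact:sg} gives a decision tree of depth $O(nQ^3)$ which identifies every
concept in $C$. Delete the nodes which no concept reaches, and skip every query
which then has only one possible answer. The remaining tree has $|C|$ leaves and
$|C|-1$ internal nodes. The learner remembers only its current node.
\qed

\medskip

\noindent{\bf Proof of Theorem~\ref{thm:threshold}(b):}
We use a hidden slope, as in \cite{AGM26}. In this proof $F$ has $q=2^{2b+4}$
elements, $T=2^b$ and $S=k+2-n$. For each $\kappa\in\{0,1\}^k$ independently,
choose a uniform slope $s_\kappa\in F$ and a uniform balanced function
$R_\kappa:F\to\{0,1\}$. For $\sigma\in\{0,1\}^2$ the concept $c_{\kappa,\sigma}$
consists of three tables, selected by the first two bits of the input:
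\[
i\mapsto\kappa_i,\qquad(x,y)\mapsto R_\kappa(y+xs_\kappa),\qquad
(\theta,j)\mapsto\begin{cases}\sigma_j&\mbox{if }\theta=s_\kappa,\\
0&\mbox{otherwise.}\end{cases}
\]
These $2^{k+2}$ concepts are distinct.

One quantum query to the second table prepares
$q^{-1/2}\sum_\alpha(-1)^{R_\kappa(\alpha)}|\lin(\alpha,s_\kappa)\ra$. By
(\ref{eq:fourier}), measuring its Fourier transform gives a pair
$(\eta s_\kappa,\eta)$, and $\eta\ne0$ because $R_\kappa$ is balanced. The learner
divides to obtain $s_\kappa$, and then copies the name $(\kappa,\sigma)$ to its
output. This takes $k+3$ queries and memory $O(n)$.

For the lower bound, fix a deterministic learner with $S$ bits of memory and $T$
queries. Say that it {\em unlocks} $\kappa$ if, when run on $c_{\kappa,00}$, it
queries the third table at $s_\kappa$. For fixed $\kappa$, compare this run with a
dummy run in which new points of the second table receive successive terms of a
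uniform balanced sequence of length $q$. The dummy run is independent of
$s_\kappa$. The two runs can be coupled so that they agree until two different
queried points have the same value of $y+xs_\kappa$, and for each pair of points
this happens for at most one slope. So the learner unlocks $\kappa$ with
probability at most $\bigl(\binom T2+T\bigr)/q\le1/16$.

These events are independent for different $\kappa$. By Hoeffding's inequality,
the learner unlocks at least a quarter of all $\kappa$ with probability at most
\[
\exp\bigl(-2(3/16)^2\,2^k\bigr)<2^{-2^{k-4}}.
\]
The queries of a deterministic learner are specified by giving, for each step and
each state, one query and two successor states. Since $n+2S\le2k\le2^{b+1}$, this
takes at most $T2^S(n+2S)\le2^{S+2b+1}<2^{k-4}$ bits. By the union bound we can fix
the slopes and the functions $R_\kappa$ so that every such learner unlocks fewer
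than a quarter of all $\kappa$.

If a learner does not unlock $\kappa$, its output is the same for all four values
of $\sigma$. So it identifies a uniformly random concept with probability less
than $1/4+1/4$. The same holds for a randomized learner, as we see by fixing its
coins.
\qed

\section{Conclusion and Future Directions}

The polynomial equivalence of quantum and classical membership queries depends on
the classical learner having room to store the name of a concept. With less memory
it can fail, even for explicit classes which are otherwise learnable in polynomial
time. Several questions remain.

For polynomial memory our explicit bound is $2^{\Omega(n/\log n)}$ rather than
$2^{\Omega(n)}$. The loss comes from the length of the vertex names in a graph of
large girth. Also, our explicit bound applies only when the memory is below
roughly $\sqrt{\log|C|}$, and we do not know whether concepts with small circuits
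can approach the threshold of Theorem~\ref{thm:threshold}. Finally, the advantage
proved here comes from queries in superposition. It would be interesting to know
whether quantum memory alone can give an unconditional superpolynomial advantage
when both learners must ask classical membership queries.

\appendix

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

(a) We have $A(f)A(f')=A(f+f')$ and $B(f)B(f')=B(f+f')$. In particular each of
these matrices is its own inverse. So the neighbors of $(x,p)$ in the next layer
and in the previous layer are, respectively,
\begin{equation}\label{eq:steps}
\bigl(y,\ pA(a_y)B(a_x)\bigr)\qquad\mbox{and}\qquad\bigl(y,\ pB(a_y)A(a_x)\bigr),
\qquad y\in F.
\end{equation}
Both are injective affine functions of $y$.

(b) We first show that $G$ has girth at least $4\ell$. Suppose that
$w_0,w_1,\dots,w_k=w_0$ is a cycle with $k<4\ell$, and let $x_i$ be the label of
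$w_i$. By (\ref{eq:steps}), each step multiplies the matrix of the current vertex
on the right by one factor of type $A$ and one of type $B$. Since $\Gamma$ is a
group, the product of all $2k$ factors is the identity modulo $X^g$.

If the steps into and out of $w_i$ have the same direction, the two factors which
meet there have different types. If the directions are opposite, the two factors
have the same type, and we merge them into one factor with argument
\[
a_{x_{i-1}}+a_{x_{i+1}}=(x_{i-1}+x_{i+1})X.
\]
This is nonzero, because $w_{i-1}$ and $w_{i+1}$ are different neighbors of $w_i$
in the same layer. After doing this for $i=1,\dots,k-1$ we have a nonempty product
of at most $2k$ factors whose types alternate and whose arguments $f_1,f_2,\dots$
have degree 1 or 2.

Evaluate this product over $F[X]$. Multiplying a row vector by $A(f)$ adds $f$
times its first coordinate to its second, and multiplying by $B(f)$ does the
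reverse. Start from $(1,0)$ if the first factor has type $A$, and from $(0,1)$
otherwise. By induction, after $j$ factors the coordinate which was changed last
has degree $\deg f_1+\dots+\deg f_j$, and the other coordinate has smaller degree.
So the full product has an entry whose degree is at least 1 and at most $4k<g$.
It is therefore not the identity modulo $X^g$, which is a contradiction.

Now suppose that a subgraph with $N$ vertices has more than $5N/4$ edges. Its
average degree exceeds $5/2$, so Fact~\ref{fact:moore} with $\rho=2\ell$ gives
\[
N\ge2(3/2)^{2\ell-1}>(9/4)^\ell>6K.
\]
\qed

\section{Proof of Theorem~\ref{thm:main}(c)}

The learner finds the secrets one layer at a time. Suppose that it knows the
functions $\alpha_{t-1}$ and $\beta_{t-1}$, where $1\le t<d$. For any $v$ in layer
$t$ it can open two edges of stage $t$ at $v$, and read their tags at $v$ with
$2r$ queries. These tags are $\alpha_t(v)+x\beta_t(v)$ for two different values of
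$x$, so they determine $\alpha_t(v)$ and $\beta_t(v)$.

The maps $v\mapsto v^q$ and $\Tr$ are linear over $F$. Hence every member of
$\Pol_{2D}$ is a polynomial of degree at most $2D\le q/2$ in the coordinates of $v$
over $F$. By the Schwartz--Zippel lemma, two different members agree on at most
half of $V$. There are at most $2^L$ members, so the values at $2L$ random points
determine both $\alpha_t$ and $\beta_t$ except with probability $2^{1-L}$.
Coefficients for these functions can then be found by linear algebra.

With probability at least $1-d\,2^{1-L}>2/3$ the learner obtains $\alpha_{d-1}$
and $\beta_{d-1}$ in this way. It then opens an edge of stage $d$ and reads the
description. The total time is $\poly(S)$.
\qed

\begin{thebibliography}{99}
\begin{small}

\bibitem{ABK16} S. Aaronson, S. Ben-David and R. Kothari. Separations in query
complexity using cheat sheets, {\em in} ``Proc. 48th STOC'' (2016).

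\bibitem{AC17} S. Aaronson and L. Chen. Complexity-theoretic foundations of
quantum supremacy experiments, {\em in} ``Proc. 32nd CCC'' (2017).
arXiv:1612.05903.

\bibitem{AHL02} N. Alon, S. Hoory and N. Linial. The Moore bound for irregular
graphs, {\em Graphs and Combinatorics} {\bf 18} (2002), 53--57.

\bibitem{Angluin88} D. Angluin. Queries and concept learning, {\em Machine
Learning} {\bf 2} (1988), 319--342.

\bibitem{ACL+21} S. Arunachalam, S. Chakraborty, T. Lee, M. Paraashar and R. de
Wolf. Two new results about quantum exact learning, {\em Quantum} {\bf 5} (2021).
arXiv:1810.00481.

\bibitem{AGM26} S. Arunachalam, A. S. Gilani and N. S. Mande. Optimal
quantum-classical separations for exact learning. arXiv:2609.38073 (2026).

\bibitem{BCW02} J. N. de Beaudrap, R. Cleve and J. Watrous. Sharp quantum versus
classical query complexity separations, {\em Algorithmica} {\bf 34} (2002),
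449--461.

\bibitem{BV97} E. Bernstein and U. Vazirani. Quantum complexity theory, {\em SIAM
J. Comput.} {\bf 26}(5) (1997), 1411--1473.

\bibitem{Blanchard24} M. Blanchard. Gradient descent is Pareto-optimal in the
oracle complexity and memory tradeoff for feasibility problems, {\em in} ``Proc.
65th FOCS'' (2024).

\bibitem{BZ13} D. Boneh and M. Zhandry. Quantum-secure message authentication
codes, {\em in} ``Proc. EUROCRYPT'' (2013).

\bibitem{BC82} A. Borodin and S. Cook. A time-space tradeoff for sorting on a
general sequential model of computation, {\em SIAM J. Comput.} {\bf 11}(2) (1982),
287--297.

\bibitem{CCD+03} A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann and D.
Spielman. Exponential algorithmic speedup by a quantum walk, {\em in} ``Proc. 35th
STOC'' (2003).

\bibitem{DNW05} C. Dwork, M. Naor and H. Wee. Pebbling and proofs of work, {\em
in} ``Proc. CRYPTO'' (2005).

\bibitem{DKW11} S. Dziembowski, T. Kazana and D. Wichs. One-time computable
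self-erasing functions, {\em in} ``Proc. 8th TCC'' (2011).

\bibitem{GKK+07} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf.
Exponential separations for one-way quantum communication complexity, with
applications to cryptography, {\em in} ``Proc. 39th STOC'' (2007).

\bibitem{IT88} T. Itoh and S. Tsujii. A fast algorithm for computing
multiplicative inverses in $GF(2^m)$ using normal bases, {\em Inf. and Comput.}
{\bf 78} (1988), 171--177.

\bibitem{KSW07} H. Klauck, R. \v{S}palek and R. de Wolf. Quantum and classical
strong direct product theorems and optimal time-space tradeoffs, {\em SIAM J.
Comput.} {\bf 36}(5) (2007), 1472--1493.

\bibitem{LU95} F. Lazebnik and V. Ustimenko. Explicit construction of graphs with
an arbitrary large girth and of large size, {\em Discrete Appl. Math.} {\bf 60}
(1995), 275--284.

\bibitem{LeGall06} F. Le Gall. Exponential separation of quantum and classical
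online space complexity, {\em in} ``Proc. 18th SPAA'' (2006).

\bibitem{LT82} T. Lengauer and R. Tarjan. Asymptotically tight bounds on
time-space trade-offs in a pebble game, {\em J. ACM} {\bf 29}(4) (1982),
1087--1130.

\bibitem{LRZ23} Q. Liu, R. Raz and W. Zhan. Memory-sample lower bounds for
learning with classical-quantum hybrid memory, {\em in} ``Proc. 55th STOC''
(2023).

\bibitem{Margulis82} G. Margulis. Explicit constructions of graphs without short
cycles and low density codes, {\em Combinatorica} {\bf 2} (1982), 71--78.

\bibitem{Raz16} R. Raz. Fast learning requires good memory: a time-space lower
bound for parity learning, {\em in} ``Proc. 57th FOCS'' (2016).

\bibitem{Servedio01} R. Servedio. Separating quantum and classical learning, {\em
in} ``Proc. 28th ICALP'' (2001).

\bibitem{SG00} R. Servedio and S. Gortler. Quantum versus classical learnability.
quant-ph/0007036 (2000).

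\bibitem{SG04} R. Servedio and S. Gortler. Equivalences and separations between
quantum and classical learnability, {\em SIAM J. Comput.} {\bf 33}(5) (2004),
1067--1092.

\bibitem{Shoup90} V. Shoup. New algorithms for finding irreducible polynomials
over finite fields, {\em Math. Comp.} {\bf 54} (1990), 435--447.

\bibitem{ZZN+26} H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. R.
McClean and H.-Y. Huang. Exponential quantum advantage in processing massive
classical data. arXiv:2604.07639 (2026).

\end{small}
\end{thebibliography}
\end{document}
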